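# Short Content Paths Are Hard to Find: A Tight Limit on Efficient Prompting, Assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) can lead a hesitant provider to valuable content by first prompting it to produce other items that build its confidence. For the shortest such *content path*, Prasad, Mladenov and Boutilier gave a greedy algorithm with approximation ratio $\rho=r/w_{\min}$. Here $r$ is the belief gain needed at the target, and $w_{\min}$ is the smallest gain contributed by a step of a shortest path. We determine how far this guarantee can be improved. (i) For every $\varepsilon>0$, ratio $\max\{1,\varepsilon\rho/\log\rho\}$ is attainable in polynomial time. So is a path of length at most $2^{\mathrm{OPT}-1}$. (ii) Unless $\mathrm{FPT}=\mathrm{W}[1]$, no computable ratio $o(\rho/\log\rho)$ and no computable length bound $2^{o(\mathrm{OPT})}$ is attainable, even in time $F(\rho)$ times a polynomial, for any computable $F$. (iii) This lower bound persists when beliefs generalize by dot products of nonnegative embeddings of the $J$ content points, in dimension $O_\rho(\log J)$. For nonnegative embeddings of dimension $d$, ratio $d$ is attainable. The lower bound uses a chain of hash tests in which each level adds a fixed number of prompts in one case and doubles the required number in the other.

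## 1 Introduction

Providers decide what to create from their beliefs about their own abilities. These beliefs can be too pessimistic for any promise of audience to overcome. In the model of Prasad, Mladenov and Boutilier (2023), an RS then proceeds indirectly. Experience with one kind of content raises the provider's estimate of its skill at other kinds, so a well-chosen sequence of prompts can make the target acceptable. Every intermediate item delays the content that users want, so the RS would like this sequence to be short.

Their Theorem 3 shows that a greedy rule comes within a factor $\rho=r/w_{\min}$ of the shortest sequence. The factor depends on the instance. It is large when the best route passes through items that say little about the target and serve mainly to open up other items. These are the situations in which planning matters, and one might hope that a better planner removes most of the dependence on $\rho$.

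We show that a logarithmic factor can be removed and, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, nothing of larger order. The reason is an exponential gap. An efficient planner can always find a path of length at most $2^{\mathrm{OPT}-1}$. Under the same assumption, it cannot guarantee any computable bound $2^{o(\mathrm{OPT})}$. This holds with a single, fully trusting provider and an RS that knows every parameter of the model. Thus, in the worst case, an RS with complete information may still spend exponentially more prompts than necessary.

We discuss earlier work in Sec. 2 and define the problem in Sec. 3. Sec. 4 gives the improved policies. Sec. 5 gives the matching lower bound, which is our main result. All proofs appear in the appendices.

## 2 Related Work

Prasad, Mladenov and Boutilier (2023) introduce the shortest promptable content path problem, note that it is NP-hard, and give an integer program and the greedy algorithm. We know of no later bounds for it.

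The problem contains that of finding a smallest derivation from Horn rules. Alekhnovich et al. (2001) prove that the minimum length of a Horn resolution proof is NP-hard to approximate within $2^{\log^{1-o(1)}n}$. Dantas da Silva, Protti and Souza (2012) prove W[1]-hardness of the exact problem for a closely related class of threshold graphs. As far as we know, no earlier result under a worst-case assumption excludes even a path of length polynomial in OPT. On the algorithmic side, a smallest *tree-like* Horn derivation can be computed by the method of Knuth (1977), and it is folklore that this loses at most an exponential. Our first policy extends that observation to weighted thresholds and to blocks of steps.

Larger gaps are known for minimum monotone satisfying assignment, in which only the true *inputs* of a circuit are charged; see Chlamtáč, Makarychev and Vakilian (2023) for the polynomial-time picture. The work closest to ours is that of Marx (2013), recently sharpened by Guruswami et al. (2026). Marx uses perfect hashing to exclude every fixed-parameter approximation ratio, unless $\mathrm{FPT}=\mathrm{W}[2]$. His circuit takes a conjunction over an entire hash family, which has $h^{O(1)}\log n$ members for a gap of about $h$. Every gate of a content path costs a prompt, so evaluating this conjunction would erase the gap.

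We borrow from Marx the idea that a hash without collisions forces a consistent choice. Our addition is to key the hashes by the chosen values themselves and to arrange them in levels. The number of hashes evaluated in a satisfiable instance is then only logarithmic in the gap. The hashes come from a dimension count for generic polynomials. Counts of this kind appear in the work of Blackburn and Wild (1998) on linear perfect hashing, in the model theory of generic polynomials (Koiran 2005), and in the random algebraic method (Bukh 2015).

## 3 Problem Formulation

We use the single-provider model with generalizing beliefs, in the additive form that underlies the integer program of Prasad, Mladenov and Boutilier (2023, App. A.2). Logarithms are to base 2.

**Content Points, Gains and Thresholds**: An instance has a set $\mathcal J$ of $J$ content points, a target $j^*$, rational *gains* $w_{i,j}\ge0$ for $i\neq j$, and rational *thresholds* $r_j\ge0$, with $r=r_{j^*}>0$. Producing $i$ raises the provider's belief at $j$ by $w_{i,j}$. Write $w(S,j)=\sum_{i\in S}w_{i,j}$. Once the set $S$ has been visited, a point $j\notin S$ is *incentivizable* if
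$$w(S,j)\ge r_j.$$
We write $N$ for the encoding length of the instance.

Every such instance describes a provider. Let $Q$ be the largest audience the RS may promise. Give a fully trusting provider a home point with known reward $Q/2$, and true skill 1 on $\mathcal J$. Let its audience beliefs on $\mathcal J$, and its true audiences away from the target, be $Q/4$. Let its skill belief at an unvisited $j$ be $\min\{1,w(S,j)/(2r_j)\}$, or $1/2$ if $r_j=0$. With ties resolved in favor of the prompt, a promise of $Q$ moves it to $j$ exactly when $w(S,j)\ge r_j$.

**Content Paths**: A sequence of distinct points is *feasible* if each is incentivizable given its predecessors. A set is feasible if some ordering of it is. Since gains are nonnegative, unions of feasible sets are feasible. A *content path* is a feasible sequence ending at $j^*$, and its length is its number of points. We assume that one exists, which can be checked in polynomial time. OPT denotes the minimum length.

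**The Greedy Guarantee**: Fix a shortest path, and let $w_{\min}$ be the least $w_{j,j^*}$ over its points $j\ne j^*$. Put
$$\rho=\max\{2,\ r/w_{\min}\}.$$
Statements involving $\rho$ concern instances with $w_{\min}>0$. The greedy algorithm prompts $j^*$ when it can. Otherwise it prompts an incentivizable point with the largest gain at $j^*$. Its path has length at most $\rho\cdot\mathrm{OPT}$.

## 4 Improved Prompting Policies

Proofs for this section are in Appendix A.

### 4.1 Prompting with Arbitrary Gains

The linear dependence on $\rho$ is a real feature of the greedy rule. Take an even $r\ge6$ and $r/2$ points with threshold 0 and gain 2 at the target. Add a point $a$ with threshold 0 and gain 1 at the target. Finally add a point $b$, unlocked only by $a$, with gain $r$ at the target. The shortest path is $a,b,j^*$, so $\rho=r$. Greedy uses $\rho/2+1$ prompts.

However, greedy never uses more than $\rho+2$ prompts, so its ratio is close to $\rho$ only when OPT is very small. For that case we use a different planner. It finds $m$ steps at a time by exhaustive search, and it pays separately for each prerequisite of those steps.

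**Theorem 1.** *For every integer $m\ge1$, a content path of length at most*
$$m\,(1+m^2)^{\lceil \mathrm{OPT}/m\rceil-1}$$
*can be found in time $J^mN^{O(1)}$. For $m=1$ this length is $2^{\mathrm{OPT}-1}$. Moreover, for every fixed $\varepsilon>0$ there is a polynomial-time algorithm with approximation ratio at most $\max\{1,\varepsilon\rho/\log\rho\}$.*

### 4.2 Prompting with Low-Dimensional Embeddings

In an RS, gains may derive from content embeddings. If these are nonnegative and have bounded dimension, a constant ratio is available.

**Theorem 2.** *Suppose $w_{i,j}=\langle x_i,y_j\rangle$ for given vectors $x_i,y_j\in\mathbb Q_{\ge0}^d$. Then a content path of length at most $d(\mathrm{OPT}-1)+1$ can be found in polynomial time.*

## 5 Limits of Efficient Prompting

We now show that the orders of growth in Theorem 1 are optimal unless $\mathrm{FPT}=\mathrm{W}[1]$. Proofs for this section are in Appendix B.

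### 5.1 An Exponential Gap

A *2-CSP* has $k\ge2$ variables, whose domains $D_1,\dots,D_k$ partition $[n]=\{1,\dots,n\}$, and $M$ constraints $C_1,\dots,C_M$. Each constraint is a set of allowed pairs in $D_u\times D_v$, for some $u\ne v$. Every variable occurs in a constraint, and each pair of variables has at most one constraint, so $k/2\le M\le k^2$. An *assignment* is a subset of $[n]$ with one value from each domain. It is *satisfying* if it contains an allowed pair of every constraint.

**Theorem 3.** *There are a computable function $f$ and a deterministic algorithm that, given a 2-CSP and an integer $L\ge1$, builds in time $f(k,L)\,n^{O(1)}$ a content path instance with $\rho=2^L$ such that:*

1. *if the 2-CSP is satisfiable, then $\mathrm{OPT}\le 26\,kM\,L$;*
2. *otherwise, $\mathrm{OPT}=2^L+1$.*

*The gains can be taken to be $w_{i,j}=\langle x_i,x_j\rangle$, with explicit vectors $x_j\in\mathbb Q^d_{\ge0}$ and $d\le f(k,L)\log J$.*

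The exponent of $n$ is an absolute constant. We may therefore take $L$ as large as we like in terms of $k$, which gives the following.

**Theorem 4.** *Assume $\mathrm{FPT}\neq\mathrm W[1]$. Let $F,\alpha,g:\mathbb N\to\mathbb N$ be computable, with $\alpha(\rho)=o(\rho/\log\rho)$, $g$ nondecreasing and $g(x)=2^{o(x)}$. No algorithm with running time $F(\rho)N^{O(1)}$ always returns a content path of length at most $\alpha(\rho)\cdot\mathrm{OPT}$. Nor does any such algorithm always return one of length at most $g(\mathrm{OPT})$. Both statements hold even when $\rho$ is a power of two and the gains are dot products of nonnegative embeddings of dimension $O_\rho(\log J)$.*

Here $O_\rho$ hides a computable function of $\rho$. Since $\mathrm{OPT}\le\rho+2$, the theorem also covers running times $F(\mathrm{OPT})N^{O(1)}$.

The assumption $\mathrm P\neq\mathrm{NP}$ is unlikely to suffice. If greedy returns length $G$, we can search all sequences of length at most $\log^2G$. This gives ratio $O(\rho/\log^2\rho)$ in quasi-polynomial time.

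Theorem 1 reduces the base of the exponential at the price of a higher-degree polynomial. Under the Exponential Time Hypothesis (ETH), the degree must grow polynomially.

**Theorem 5.** *For every fixed $m\ge2$, a content path of length $O(2^{\mathrm{OPT}/m})$ can be found in time $N^{O(m\log m)}$. Assuming ETH, there is $c>0$ such that, for every sufficiently large fixed $m$, this cannot be done in time $O(N^{c\sqrt m/\log m})$.*

### 5.2 Why the Path Must Double

The instance has levels $0,\dots,L$, with one content point for each value at each level. To reach value $a$ at level $t$, the provider must have reached $a$ at level $t-1$ and must pass a test.

The test hashes an assignment $\psi$ to $\sum_{b\in\psi}\varphi_t(a,b)$, so $a$ acts as the key. It asks for a hash value $h$ and an allowed pair of each constraint. Every value in these pairs must belong to some assignment that has hash $h$ and uses only values reached at level $t-1$.

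With a satisfying assignment, the same $k$ values pass every test, and each level costs $O(kM)$ prompts. Without one, a test can be passed only if two different assignments collide. Each collision imposes an equation on the values reached. We choose the hashes so that $v$ values can satisfy at most $v$ of these equations.

To state this precisely, say that a pair $(t,a)$ *collides on* $X\subseteq[n]$ if two distinct subsets $\psi,\psi'\subseteq X$ satisfy
$$\sum_{b\in\psi}\varphi_t(a,b)=\sum_{b\in\psi'}\varphi_t(a,b).$$

**Lemma 6.** *There is a computable $f_0$ with the following property. Given $n,K,L$, one can compute in time $f_0(K,L)n^{O(1)}$ a prime $q\le f_0(K,L)\,n$ and maps $\varphi_1,\dots,\varphi_L:[n]^2\to\mathbb F_q$ such that, for every $X\subseteq[n]$ with $|X|\le K$, at most $|X|$ pairs $(t,a)\in[L]\times X$ collide on $X$.*

Let $X_t$ be the set of values reached at level $t$. In an unsatisfiable instance, every value at every level above $\tau$ needs its own collision within $X_\tau$. As long as $|X_\tau|\le K$, this gives
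$$|X_\tau|\ \ge\ |X_{\tau+1}|+\dots+|X_L|.$$
The values added to create collisions must pass tests of their own at the lower levels, so the total at least doubles with each level.

## 6 Concluding Remarks

Assuming $\mathrm{FPT}\ne\mathrm W[1]$, the best polynomial-time guarantee for shortest content paths has order $\rho/\log\rho$. In terms of the optimum, the best guaranteed length is $2^{\Theta(\mathrm{OPT})}$. The construction is a system of Horn rules with at most three premises each. The $2^{o(\mathrm{OPT})}$ lower bound therefore also applies to smallest derivations in such systems, with size measured by the number of derived atoms.

These are worst-case statements, and the catalogs in our instances are far larger than $\rho$. Two quantitative questions remain. The optimal exponent in Theorem 5 lies between $\sqrt m/\log m$ and $m\log m$, up to constants and under ETH. Theorems 2 and 4 also leave a range of embedding dimensions in which we do not know whether a constant ratio is attainable.

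## A Omitted Proofs from Section 4

### A.1 Prompting with Arbitrary Gains

**Proof of Theorem 1.** The algorithm builds sets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ in stages. When a point $j$ first enters one of them, it is assigned a feasible set $P(j)\ni j$.

At stage $s$, call a set *admissible* if it is a disjoint union of sets $T_1,\dots,T_{s-1}$ with $T_c\subseteq B_c$ and $|T_c|\le m$. Start with $B_s=B_{s-1}$. For every sequence $j_1,\dots,j_p$ of $p\le m$ distinct points, do the following.

1. For each $i\le p$, find an admissible set $S_i$, disjoint from $\{j_1,\dots,j_p\}$, that maximizes $w(S_i,j_i)$. This is a maximum-weight matching of points to slots, with $m$ slots for each earlier stage.
2. Test whether $w(S_i\cup\{j_1,\dots,j_{i-1}\},j_i)\ge r_{j_i}$ for all $i$.
3. If so, add $j_1,\dots,j_p$ to $B_s$. Assign to each newly added point the set
$$U\cup\{j_1,\dots,j_p\},\qquad\text{where } U=\bigcup_{i\le p}\ \bigcup_{j\in S_i}P(j).$$

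The set $U$ is feasible and contains every $S_i$. By step 2, we can append the points $j_i\notin U$ in order. Thus the assigned set is feasible.

By induction, $|P(j)|\le\ell_s$ for all $j\in B_s$, where
$$\ell_s=m+m^2\sum_{c<s}\ell_c=m(1+m^2)^{s-1}.$$

Cut a shortest path into consecutive blocks of $m$ points, the last possibly shorter. We claim that block $s$ lies in $B_s$. By induction, the union of the earlier blocks is admissible at stage $s$, and it is disjoint from block $s$. It is therefore a candidate for every $S_i$ when block $s$ is examined, so the test succeeds.

Hence $j^*$ enters by stage $\lceil\mathrm{OPT}/m\rceil$. We return a feasible ordering of $P(j^*)$, truncated at $j^*$. There are at most $J$ stages, each taking time $J^mN^{O(1)}$. This proves the first statement.

For the second, consider any greedy step at which $j^*$ is not incentivizable. The first unvisited point of the fixed shortest path is incentivizable, so it is not $j^*$. Greedy therefore gains at least $w_{\min}$ at the target. It follows that its path has length at most $\lceil\rho\rceil+1\le\rho+2$.

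Choose $m$ so that $\gamma=\log(1+m^2)/m\le\varepsilon/4$. The better of the two algorithms returns length at most $\min\{m2^{\gamma\,\mathrm{OPT}},\rho+2\}$. If $\mathrm{OPT}\le(\log\rho)/(2\gamma)$, its ratio is at most $m\sqrt\rho$. Otherwise its ratio is at most
$$\frac{2\gamma(\rho+2)}{\log\rho}\le\frac{\varepsilon\rho}{\log\rho}.$$
There is a constant $\rho_0$ such that $m\sqrt\rho\le\varepsilon\rho/\log\rho$ for all $\rho\ge\rho_0$. We also search all sequences of length at most $\rho_0+2$, which finds a shortest path whenever $\rho<\rho_0$. Returning the best path found gives the stated ratio, without knowledge of $\rho$. ∎

### A.2 Prompting with Low-Dimensional Embeddings

**Proof of Theorem 2.** Proceed in rounds. In each round, for $c=1,\dots,d$, prompt an incentivizable point $j$ whose vector $x_j$ has the largest $c$-th coordinate. As soon as $j^*$ is incentivizable, prompt it and stop. Until then some point is always incentivizable, since a content path exists.

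Let $o_1,\dots,o_{\mathrm{OPT}}$ be a shortest path, and let $S_t$ be the set visited after $t<\mathrm{OPT}$ complete rounds. We prove by induction that, coordinatewise,
$$\sum_{j\in S_t}x_j\ \ge\ \sum_{i\le t}x_{o_i}. \tag{1}$$
This is clear for $t=0$. Since the vectors $y_j$ are nonnegative, the induction hypothesis implies that each $o_i$ with $i\le t$ is visited or incentivizable from the start of round $i$ onward.

Fix a coordinate $c$ and a number $z>0$. Call $j$ *large* if the $c$-th coordinate of $x_j$ is at least $z$. Let $\tau\le t$ be the last round whose choice for coordinate $c$ was not large, or 0 if there is none. When that choice was made, all large points among $o_1,\dots,o_\tau$ had already been visited. Each of the next $t-\tau$ rounds visits a new large point. So $S_t$ has at least as many large points as $\{o_1,\dots,o_t\}$. Integrating over $z$ proves (1).

By (1), the target is incentivizable after at most $\mathrm{OPT}-1$ rounds. ∎

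## B Omitted Proofs from Section 5

### B.1 Hash Functions with Few Collisions

**Proof of Lemma 6.** Let $\mathbf c=(c_{t,i,j})$ be a vector of $LK^2$ indeterminates, and put
$$P_t(Y,Z)=\sum_{0\le i,j<K}c_{t,i,j}\,Y^iZ^j\qquad(t\in[L]).$$
A *pattern* $\pi$ consists of an integer $1\le v\le K$, a set $I\subseteq[L]\times[v]$ of size $v+1$, and a nonzero vector $\sigma^{t,i}\in\{-1,0,1\}^v$ for each $(t,i)\in I$. The set of patterns is finite and depends only on $K$ and $L$. To $\pi$ we attach the following system in unknowns $z_1,\dots,z_v,y$:
$$\sum_{j=1}^v\sigma^{t,i}_jP_t(z_i,z_j)=0\quad\text{for }(t,i)\in I,\qquad\quad 1-y\prod_{i<j}(z_i-z_j)=0. \tag{2}$$

*Step 1: the system has no solution in the algebraic closure of $\mathbb Q(\mathbf c)$.* Suppose $(\mathbf z,y)$ is a solution. The last equation makes the $z_i$ distinct.

View each of the $Lv^2$ evaluations $P_t(z_i,z_j)$ as a linear form in the coefficient vector, over the field $\mathbb Q(\mathbf z)$. Since $v\le K$, Lagrange interpolation in two variables realizes any prescribed values of these evaluations. The forms are therefore linearly independent. The first $v+1$ equations of (2) are nonzero combinations of pairwise disjoint groups of these forms, so they too are linearly independent.

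Thus $\mathbf c$ satisfies $v+1$ independent linear equations over $\mathbb Q(\mathbf z)$. Solving them expresses $v+1$ coordinates of $\mathbf c$ in terms of $\mathbf z$ and the other coordinates. The field $\mathbb Q(\mathbf z,\mathbf c)$ is then generated by $v+(LK^2-v-1)=LK^2-1$ elements. This is impossible, because it contains the $LK^2$ algebraically independent coordinates of $\mathbf c$.

*Step 2: integer coefficients.* By Hilbert's Nullstellensatz, the polynomials in (2) generate the unit ideal of $\mathbb Q(\mathbf c)[\mathbf z,y]$. Clearing denominators gives a nonzero polynomial $g_\pi\in\mathbb Z[\mathbf c]$ that is a combination of them with coefficients in $\mathbb Z[\mathbf c,\mathbf z,y]$. We find such an identity for each $\pi$ by enumeration, which halts because an identity exists. We then find an integer vector $\mathbf c^0$ with
$$\Delta=\prod_\pi g_\pi(\mathbf c^0)\ne0.$$
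None of this depends on $n$.

*Step 3: reduction modulo a prime.* Choose a prime $q$ with $\max\{n,|\Delta|\}<q\le2\max\{n,|\Delta|\}$. Define $\varphi_t(a,b)=P_t(a,b)\bmod q$, using the coefficients $\mathbf c^0$.

Suppose $X=\{z_1,\dots,z_v\}$ has $v\le K$ elements and that $v+1$ pairs $(t,z_i)$ collide on it. For each pair, let $\sigma^{t,i}$ be the difference of the indicator vectors of two colliding subsets. This defines a pattern $\pi$. Since $q>n$, the $z_i$ are distinct in $\mathbb F_q$, so (2) has a solution in $\mathbb F_q$ with $\mathbf c=\mathbf c^0$. Substituting it into the identity of Step 2 shows that $q$ divides $g_\pi(\mathbf c^0)$, and hence $\Delta$. This contradicts $0<|\Delta|<q$. ∎

### B.2 The Content Path Instance

We first prove Theorem 3 without the embedding. Put $\rho=2^L$, and apply Lemma 6 with $K=\rho$.

**Atoms and Rules**: There is an atom $\mathsf{Goal}$, and an atom $\mathsf{Val}_t(a)$ for every $0\le t\le L$ and $a\in[n]$. For every $a$ we have the rules
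$$\Rightarrow\mathsf{Val}_0(a),\qquad\qquad \mathsf{Val}_L(a)\Rightarrow\mathsf{Goal}.$$

Each pair $(t,a)\in[L]\times[n]$ has a *test* with its own private atoms $\mathsf{Pre}$, $\mathsf{Suf}$, $\mathsf{In}$ and $\mathsf{Ok}$. We omit their index $(t,a)$, and write $\varphi(b)=\varphi_t(a,b)$. The test has the premise-free rules
$$\Rightarrow\mathsf{Pre}(0,0),\qquad\Rightarrow\mathsf{Suf}(k+1,0),\qquad\Rightarrow\mathsf{Ok}(0,h)\quad(h\in\mathbb F_q).$$
For all $u\in[k]$, $b\in D_u$ and $s,s'\in\mathbb F_q$, it has the rules
$$\mathsf{Pre}(u-1,s)\wedge\mathsf{Val}_{t-1}(b)\ \Rightarrow\ \mathsf{Pre}(u,\,s+\varphi(b)),\tag{R1}$$
$$\mathsf{Val}_{t-1}(b)\wedge\mathsf{Suf}(u+1,s')\ \Rightarrow\ \mathsf{Suf}(u,\,\varphi(b)+s'),\tag{R2}$$
$$\mathsf{Pre}(u-1,s)\wedge\mathsf{Val}_{t-1}(b)\wedge\mathsf{Suf}(u+1,s')\ \Rightarrow\ \mathsf{In}(b,\,s+\varphi(b)+s').\tag{R3}$$
For all $i\in[M]$, $(b,b')\in C_i$ and $h\in\mathbb F_q$, it has the rules
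$$\mathsf{Ok}(i-1,h)\wedge\mathsf{In}(b,h)\wedge\mathsf{In}(b',h)\ \Rightarrow\ \mathsf{Ok}(i,h),\tag{R4}$$
$$\mathsf{Val}_{t-1}(a)\wedge\mathsf{Ok}(M,h)\ \Rightarrow\ \mathsf{Val}_t(a).\tag{R5}$$
There are $O(Ln(nq^2+Mn^2q))$ rules in all, which is within the required size bound.

**Points, Gains and Thresholds**: The content points are the atoms, the rules, $\rho$ *fillers*, and $j^*$.

- A rule has threshold equal to its number of premises, and receives gain 1 from each premise.
- An atom has threshold 1, and receives gain 1 from each rule that concludes it.
- A filler has threshold 0.
- The target has threshold $\rho$. It receives gain $\rho$ from $\mathsf{Goal}$ and gain 1 from every other point.

All remaining gains are 0. So a rule is incentivizable exactly when all its premises have been visited. An atom is incentivizable exactly when some rule concluding it has been visited.

The fillers give a path of length $\rho+1$. Every path starts at a point of threshold 0, whose gain at the target is 1. Hence $w_{\min}=1$ for every shortest path, and $r/w_{\min}=\rho$ as required.

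**Lemma 7.** *If the 2-CSP is satisfiable, then $\mathrm{OPT}\le26kML$.*

*Proof.* Let $\psi$ be a satisfying assignment. Derive $\mathsf{Val}_0(a)$ for each $a\in\psi$. Then, for $t=1,\dots,L$ and each $a\in\psi$, put $h=\sum_{b\in\psi}\varphi_t(a,b)$ and derive the following in the test $(t,a)$:

- the $k+1$ atoms $\mathsf{Pre}$ and the $k+1$ atoms $\mathsf{Suf}$ that record the partial sums of $\psi$;
- the $k$ atoms $\mathsf{In}(b,h)$ with $b\in\psi$;
- the $M+1$ atoms $\mathsf{Ok}(i,h)$, using the allowed pairs contained in $\psi$;
- the atom $\mathsf{Val}_t(a)$.

This is $3k+M+4\le11M$ atoms per test. Finally derive $\mathsf{Goal}$ and prompt $j^*$. Each derived atom costs two prompts, one for the rule and one for the atom. The length is at most $2(k+11kML+1)+1\le26kML$. ∎

**Lemma 8.** *If the 2-CSP is unsatisfiable, every feasible set containing $\mathsf{Goal}$ contains at least $2^L$ atoms $\mathsf{Val}_t(a)$.*

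*Proof.* Fix such a set and call its members visited. Let $X_t$ be the set of $a$ for which $\mathsf{Val}_t(a)$ is visited. By (R5) and the rules for $\mathsf{Goal}$,
$$X_0\supseteq X_1\supseteq\dots\supseteq X_L\neq\emptyset.$$

We claim that if $t\ge1$ and $a\in X_t$, then $(t,a)$ collides on $X_{t-1}$. Work in the test $(t,a)$, and call $\sum_{b\in\psi}\varphi(b)$ the hash of $\psi$.

By induction on $u$ using (R1), if $\mathsf{Pre}(u,s)$ is visited then $s=\varphi(b_1)+\dots+\varphi(b_u)$ for some $b_i\in D_i\cap X_{t-1}$. By (R2), the same holds for $\mathsf{Suf}(u,s)$ with the variables $u,\dots,k$. The three premises of (R3) involve disjoint sets of variables that together cover $[k]$. So if $\mathsf{In}(b,h)$ is visited, some assignment $\psi\subseteq X_{t-1}$ contains $b$ and has hash $h$.

By (R5), some $\mathsf{Ok}(M,h)$ is visited. By (R4), every constraint then has an allowed pair $(b,b')$ for which $\mathsf{In}(b,h)$ and $\mathsf{In}(b',h)$ are visited, with this same $h$. In particular, at least one assignment inside $X_{t-1}$ has hash $h$. If there were only one, it would contain all these allowed pairs and would be satisfying. So there are two, which proves the claim.

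If $|X_0|>2^L$, the lemma holds. Otherwise Lemma 6 applies to every $X_\tau$. Fix $\tau<L$, and take any pair $(t,a)$ with $t>\tau$ and $a\in X_t$. It lies in $[L]\times X_\tau$. By the claim it collides on $X_{t-1}$, and hence on the larger set $X_\tau$. Lemma 6 gives
$$\sum_{t>\tau}|X_t|\le|X_\tau|.$$
So the sums $T_\tau=\sum_{t\ge\tau}|X_t|$ satisfy $T_\tau\ge2T_{\tau+1}$. Since $T_L\ge1$, we obtain $T_0\ge2^L$. ∎

In the unsatisfiable case, a content path that visits $\mathsf{Goal}$ has at least $\rho$ points before the target, by Lemma 8. A path that avoids $\mathsf{Goal}$ gains 1 per point, so it also needs $\rho$ points before the target. Thus $\mathrm{OPT}=\rho+1$. Together with Lemma 7, this proves parts 1 and 2 of Theorem 3.

### B.3 Realizing the Gains by Dot Products

We now replace the gains by dot products while preserving all content paths of length at most $\rho+1$. Dot products are symmetric, so we let the gains shrink along the derivation. This makes backward influence negligible.

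**Scales**: Draw an arc from each premise to its rule, and from each rule to its conclusion. This graph is acyclic, and its longest path has length $H=O(L(k+M))$. Let $\mathrm{dep}(j)$ be the length of the longest path ending at $j$, with depth 0 for fillers. Put
$$\theta=\frac1{4\rho},\qquad\nu=\theta^{H+1},\qquad\lambda=\frac\nu8,\qquad\eta=\frac{\lambda^2\nu}2,\qquad\delta=\frac\nu{2\rho}.$$
The reciprocal of each is bounded by a computable function of $k$ and $L$.

**Nearly Orthogonal Vectors**: We need a nonnegative rational unit vector $e_A$ for each atom $A$, with $\langle e_A,e_{A'}\rangle\le\eta$ for $A\ne A'$. The construction is standard. Let $p=\lceil2/\eta\rceil$, and let $\ell$ be the least perfect square that is at least $4\eta^{-2}\lceil\log J\rceil$. Give each atom an independent uniform word in $[p]^\ell$.

By Hoeffding's inequality, two words agree in more than $\eta\ell$ positions with probability at most $\exp(-\eta^2\ell/2)\le J^{-2}$. The expected number of such pairs is below 1. The method of conditional expectations therefore finds words with no such pair, in time polynomial in $J$, $p$ and $\ell$. Let $e_A\in\mathbb Q^{\ell p}$ be $\ell^{-1/2}$ times the indicator vector of the (position, letter) pairs in the word of $A$.

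**Embeddings**: For an atom $A$ and a rule $R$ joined by an arc in either direction, put $\omega_{A,R}=\theta^{\max\{\mathrm{dep}(A),\mathrm{dep}(R)\}}$. Otherwise put $\omega_{A,R}=0$. Each rule is joined to at most four atoms. In dimension $d=\ell p+1$, define
$$x_A=\big(\lambda^{-1}e_A,\ \delta w_{A,j^*}\big),\qquad x_R=\Big(\lambda\sum_A\omega_{A,R}\,e_A,\ \delta\Big),\qquad x_{\text{filler}}=(0,\delta),\qquad x_{j^*}=(0,1).$$
The new gains are $w'_{i,j}=\langle x_i,x_j\rangle$. The new thresholds are $r'_{j^*}=\delta\rho$ and $r'_j=\theta^{\mathrm{dep}(j)}r_j$ for $j\ne j^*$. At the target, all gains and the threshold have simply been multiplied by $\delta$.

For two distinct non-target points, the last coordinate contributes at most $\rho\delta^2\le\nu/2$. The other coordinates contribute:

- at most $\eta/\lambda^2=\nu/2$ for two atoms;
- at most $16\lambda^2\le\nu/2$ for two rules;
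- between $\omega_{A,R}$ and $\omega_{A,R}+4\eta\le\omega_{A,R}+\nu/2$ for an atom $A$ and a rule $R$;
- nothing if either point is a filler.

So, up to an additive error in $[0,\nu]$, the gain $w'_{i,j}$ equals $\theta^{\mathrm{dep}(j)}$ if there is an arc $i\to j$. Up to the same error, it is at most $\theta^{\mathrm{dep}(j)+1}$ if there is an arc $j\to i$, and it is 0 otherwise. Since $\nu\le\theta^{\mathrm{dep}(j)+1}$,
$$w_{i,j}\ \le\ \theta^{-\mathrm{dep}(j)}w'_{i,j}\ \le\ w_{i,j}+2\theta.$$
For any set $S$ of at most $\rho$ non-target points and any non-target $j\notin S$, it follows that
$$w(S,j)\ \le\ \theta^{-\mathrm{dep}(j)}w'(S,j)\ \le\ w(S,j)+\tfrac12.$$
Both $w(S,j)$ and $r_j$ are integers. Hence $w'(S,j)\ge r'_j$ if and only if $w(S,j)\ge r_j$.

The two instances therefore have the same content paths of length at most $\rho+1$. In particular, they have the same shortest paths, the same OPT and the same $\rho$. Finally, $d=O(\eta^{-3}\log J)$. This completes the proof of Theorem 3. ∎

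### B.4 Consequences for Approximation

**Proof of Theorem 4.** The $k$-Clique problem is W[1]-hard (Downey and Fellows 1995). Write it as a 2-CSP, using $k$ disjoint copies of the vertex set and $M=\binom k2$ adjacency constraints.

For the first statement, find the least $L\ge k$ with
$$26kML\cdot\alpha(2^L)\le2^L.$$
It exists because $\alpha(2^L)=o(2^L/L)$. For the second, find the least $L\ge k$ with $g(26kML)\le2^L$. It exists because $\log g(26kML)=o(L)$ for fixed $k$. In both cases $L$ is a computable function of $k$.

Apply Theorem 3 and run the supposed algorithm. If there is a $k$-clique, the returned path has length at most $2^L$. Otherwise its length is at least $2^L+1$. The total time is a computable function of $k$ times $n^{O(1)}$, so $\mathrm{FPT}=\mathrm W[1]$. Since $k\le L=\log\rho$, the embedding dimension is at most a computable function of $\rho$ times $\log J$. ∎

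**Proof of Theorem 5.** For the upper bound, apply Theorem 1 with a block size $m'=O(m\log m)$ such that $\log(1+m'^2)/m'\le1/m$.

For the lower bound we use Theorem 1.5 of Karthik et al. (2023), a form of a result of Marx (2010). It states that, under ETH, there are $\beta>0$ and $k_0$ with the following property. For every fixed even $k\ge k_0$, 2-CSPs over an alphabet $\Sigma$ whose constraint graph is simple, bipartite and 3-regular on $k$ vertices cannot be decided in time $O(|\Sigma|^{\beta k/\log k})$.

Suppose that, for some fixed $m$, an algorithm returns paths of length at most $C\,2^{\mathrm{OPT}/m}$ in time $O(N^{c\sqrt m/\log m})$. Let $k$ be the largest even integer with $78k^2\le m$. Fix $L$ with $C\le2^{L/2}$.

Apply Theorem 3 to a 2-CSP as above, with $n=k|\Sigma|$ and $M=3k/2$. If it is satisfiable, then $\mathrm{OPT}\le39k^2L\le mL/2$, so the returned path has length at most $2^L$. Otherwise every path is longer than $2^L$.

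Since $k$ and $L$ are fixed, the reduction takes time $O(n^{c_0})$ for an absolute constant $c_0$. We have thus decided the 2-CSP in time $O(|\Sigma|^{c_0(1+c\sqrt m/\log m)})$. As $k=\Theta(\sqrt m)$, this contradicts the cited theorem when $c$ is a sufficiently small absolute constant and $m$ is sufficiently large. ∎
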